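# Sharp Error Bounds for Mean Value Approximations of Total Variation at Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of Dobson and Scherzer for stabilized total variation denoising assumes that the $L^1$ norm of the approximate gradient of the true image tends to its total variation. We ask how well this can hold for images with edges, in dimension $d\ge2$, when the gradient is computed from pixel means within radius $R$. For linear schemes on a periodic pixel array that are exact on affine functions, the best worst-case relative error is either of exact order $R^{-2k}$, for an integer $k$ determined by the array, or at most exponentially small. It is of order $R^{-4}$ for square and hexagonal pixels and $R^{-6}$ for trihexagonal pixels, and it is zero for triangular pixels. On square or cubic pixels, no local, convex, one-homogeneous penalty improves on $R^{-4}$.

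## 1 Introduction

Dobson and Scherzer [7] replace the denoising problem of Rudin, Osher and Fatemi [10] by

$$\min_{u\in L^2(\Omega)}\ \frac12\|u-z\|^2_{L^2(\Omega)}+\alpha J_{\beta h}(u),\qquad J_{\beta h}(u):=\int_\Omega\sqrt{|L_hu|^2+\beta^2},\tag{1.1}$$

where $L_h$ is a bounded linear approximation of the gradient. Their convergence theorem requires the true image $u_*$ to satisfy

$$\int|L_hu_*|\to J(u_*):=\int|Du_*|\qquad\text{as }h\to0.\tag{1.2}$$

The scheme they compute with takes differences of pixel means. For this scheme they verify (1.2) when $d=1$ and $u_*\in C^2$. Total variation, however, is meant for images with edges. *Does any scheme based on pixel means satisfy (1.2) for all images of bounded variation? If not, how close can a stencil of radius $R$ come?*

Forward differences are well known to overestimate the length of sharp oblique edges, and several discretizations were designed to reduce this effect [5, 6]. The effect is compatible with convergence of minimizers for fixed $\alpha$ [4, 15], since minimizers are free to blur their edges. Larger stencils are used in formulas of Cauchy–Crofton type [3, 8]. With lattice directions their error in the plane is at least of order $R^{-2}$, because the limiting norm is linear on a sector of opening about $1/R$. Schiemann and Manns [11] average rounded images over a mesh $R$ times coarser and bound the excess variation by $O(1/R)$.

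The error can be removed by giving up locality or convexity. The Raviart–Thomas total variation of [4] converges on pixel means (see also [11]), but evaluating it requires an optimization over the whole image. The estimators of Sladoje and Lindblad [12] and Svane [14] apply nonconvex functions to the grey values produced by a two-valued image. For local convex penalties on pixel means, which include those in (1.1), we know of no earlier determination of the best possible error.

We show that for linear schemes exact on affine functions, and $d\ge2$, the answer is governed by one invariant of the periodic pixel array, which we call its order. If the order is $k<\infty$, the best worst-case relative error in (1.2) lies between $cR^{-2k}$ and $CR^{-2k}$ for large $R$.

| Pixel array | Order | Best error for large $R$ |
|---|---|---|
| Lattice translates of one tile (squares, hexagons, cubes) | $2$ | $\asymp R^{-4}$ |
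| Trihexagonal tiling | $3$ | $\asymp R^{-6}$ |
| Periodic face-to-face triangulation | $\infty$ | $0$ |
| One bounded, compactly supported point spread function of Strang–Fix order $s$ | $s+1$ | $\asymp R^{-2s-2}$ |

Thus no finite stencil is exact on square pixels, while cutting every square along the same diagonal makes exactness possible. Our definition of order, and the use of Poisson summation to study it, follow the polynomial reproduction theory of Strang and Fix [13].

Section 2 defines the error and proves lower bounds for local convex penalties. Section 3 contains the main theorem on linear schemes and a criterion for exactness. The consequences for (1.1) are drawn in Section 4, and the orders in the table are computed in Section 5.

## 2 The Defect of a Local Penalty

The following assumptions are in force throughout:

- $d\ge2$, and $\Lambda\subset\mathbb R^d$ is a lattice whose fundamental cell $Q$ has volume one.
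- The *sensors* $\psi_1,\dots,\psi_M$ are bounded, compactly supported real functions with $\int\psi_1=1$.

The *readings of $u$ within radius $R$* are the numbers $\int u(y)\psi_j(y-n)\,dy$ with $n\in\Lambda$ and $|n|\le R$. For a periodic tiling by pixels, the sensors are the normalized indicator functions of the pixels in one period, and the readings are pixel means.

Let $S_R$ be the span of the $\psi_j(\cdot-n)$ with $|n|\le R$, and let $S=\bigcup_RS_R$. We write $\hat f(\xi)=\int f(y)e^{-i\xi\cdot y}dy$ and $\Lambda^*=\{\kappa:\kappa\cdot\Lambda\subset2\pi\mathbb Z\}$.

A *linear scheme of radius $R$* is an operator

$$Lu(x+m)=-\int V_x(y)\,u(y+m)\,dy,\qquad x\in Q,\ m\in\Lambda,\tag{2.1}$$

where $x\mapsto V_x\in S_R^d$ is bounded and measurable, and $Lu=\nabla u$ for affine $u$. At resolution $h$ we put $L_hu(x)=h^{-1}L(u(h\,\cdot))(x/h)$. Away from the boundary, the mean value schemes of [7] have this form.

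A *local penalty of radius $R$* is a finite, nonnegative, convex, positively one-homogeneous function $F(u)$ of the readings within radius $R$, unchanged when a constant is added to $u$. It defines

$$J_h(u):=h^{d-1}\sum_{m\in\Lambda}F\big(u(h(m+\cdot))\big).\tag{2.2}$$

For a linear scheme we take $F(u)=\int_Q|Lu|$, so that $J_h(u)=\int|L_hu|$.

**Definition 2.1** *The defect of a local penalty, or of a linear scheme, is*

$$\sup_u\ \limsup_{h\to0}\left|\frac{J_h(u)}{J(u)}-1\right|,$$

*where $u$ ranges over the nonzero compactly supported functions in $BV(\mathbb R^d)\cap L^2(\mathbb R^d)$.*

This is analogous to the asymptotic worst-case error of digital stereology [14, 16]. A linear scheme has defect zero exactly when (1.2) holds for all these images. We first test the defect on ramps and straight edges.

**Lemma 2.2** *Let $F$ be an even local penalty with defect at most $\varepsilon$. For a unit vector $\nu$ put $f_\nu(s)=F(\chi_{\{\nu\cdot y>s\}})$. Then, for all $p\in\mathbb R^d$ and all $\nu$,*

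$$F(p\cdot y)\ge(1-\varepsilon)|p|,\qquad \int_{\mathbb R}f_\nu(s)\,ds\le1+5\varepsilon.\tag{2.3}$$

*If $\nu\cdot\Lambda=\tau\mathbb Z$ with $\tau>0$, then also*

$$\tau\sum_{j\in\mathbb Z}f_\nu(s+j\tau)\le1+5\varepsilon\qquad\text{for every }s.\tag{2.4}$$

**Proof:** $F$ is a seminorm, and $F(u)\le C\|u\|_{L^1(B)}$ for some ball $B$. Put $N(p)=F(p\cdot y)$. For $w\in C_0^\infty$, Taylor expansion in (2.2) gives $J_h(w)\to\int N(\nabla w)$. Take $w=a(\nu\cdot y)b(\lambda y')$, where $y'$ is the component of $y$ orthogonal to $\nu$. As $\lambda\to0$, the ratio $\int N(\nabla w)/J(w)$ tends to $N(\nu)$. This proves the first inequality in (2.3).

Suppose $\nu\cdot\Lambda=\tau\mathbb Z$, and put $H=\{\nu\cdot y=1\}$ and $H^+=\{\nu\cdot y>1\}$. Choose $w\ge0$ of the same product form with

$$A:=\int_Hw>0,\qquad A':=\int_{H^+}|\nabla w|\le2A.$$

Then $u=w\chi_{H^+}$ has $J(u)=A+A'$. Let $h\to0$ through values with $1/h\in s+\tau\mathbb Z$.

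The terms of (2.2) for which $h(m+B)$ misses $H$ add up to $\int_{H^+}N(\nabla w)+o(1)$. The remaining $O(h^{1-d})$ nonzero terms equal

$$h^{d-1}\big(w(hm)f_\nu(1/h-\nu\cdot m)+O(h)\big).$$

The points $m$ with $1/h-\nu\cdot m=s+j\tau$ form a translate of $\Lambda\cap\nu^\perp$, a lattice of covolume $1/\tau$ in $\nu^\perp$. Over these points $h^{d-1}\sum w(hm)\to\tau A$. Hence

$$\tau A\sum_jf_\nu(s+j\tau)+(1-\varepsilon)A'\le(1+\varepsilon)(A+A'),$$

which gives (2.4).

Averaging (2.4) over $s\in[0,\tau]$ gives the second inequality in (2.3) for all directions of vectors in $\Lambda^*$. These directions are dense. Since $f_\nu(s)$ is jointly continuous and vanishes for large $|s|$, the inequality holds for every $\nu$. □

**Example 2.3** Take forward differences of means on unit squares, with $\nu=(1,-1)/\sqrt2$ and $s=0$. The means across the edge are $0,\frac12,1$, and the left side of (2.4) is

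$$\tfrac1{\sqrt2}\left(\tfrac12+\tfrac{\sqrt2}2+\tfrac12\right)=\tfrac{1+\sqrt2}2.$$

This is the familiar overestimate, by about 21 percent, of the length of such an edge.

The obstruction to doing better is that a function of one coordinate can have the same readings as a tilt in another direction.

**Lemma 2.4** *Let $p,q\in\mathbb R^d$ with $p\ne0$, and let $g\in C^1(\mathbb R)$ satisfy $|g'|\le1$. Suppose that $g(p\cdot y)$ and $q\cdot y$ have the same readings within radius $R$. If a local penalty of radius $R$ has defect at most $\varepsilon$, then*

$$(1-\varepsilon)\big(|p+q|+|p-q|\big)\le2(1+5\varepsilon)|p|.\tag{2.5}$$

**Proof:** Replacing $F(u)$ by $\frac12(F(u)+F(-u))$ does not increase the defect, so we may assume that $F$ is even. The functions $(p\pm q)\cdot y$ have the same readings as $p\cdot y\pm g(p\cdot y)$. On the supports of the sensors involved, and for a large bounded interval $I$,

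$$p\cdot y\pm g(p\cdot y)=\text{const}+\int_I\big(1\pm g'(s)\big)\chi_{\{p\cdot y>s\}}\,ds.$$

The weights are nonnegative, so

$$F\big((p\pm q)\cdot y\big)\le\int_I\big(1\pm g'(s)\big)F(\chi_{\{p\cdot y>s\}})\,ds.$$

Add the two inequalities and use (2.3). □

**Theorem 2.5 (Lower bounds for convex penalties)**

1. *If $M=1$, every local penalty has positive defect.*
2. *For cubic pixels, that is, $\Lambda=\mathbb Z^d$, $M=1$ and $\psi_1=\chi_{[0,1)^d}$, every local penalty of radius $R\ge1$ has defect at least $cR^{-4}$, with an absolute constant $c>0$.*

**Proof:** 1. Choose $p$ so that the numbers $p\cdot n$, $n\in\Lambda$, are distinct. Suppose that a finite sequence $b$ annihilates the readings of $g(p\cdot y)$ for every $g\in C^1$ with bounded derivative. Taking sines and cosines gives

$$\hat\psi_1(tp)\sum_nb(n)e^{-itp\cdot n}=0\qquad(t\in\mathbb R).$$

Since $\hat\psi_1(0)=1$, this forces $b=0$. Thus every vector of readings is attained by some $g(p\cdot y)$.

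Choose $q$ not parallel to $p$ and a matching $g$, and scale both so that $|g'|\le1$. As $|p+q|+|p-q|>2|p|$, inequality (2.5) excludes $\varepsilon=0$.

2. Put $r=R+1$ and $a=1/(4r)$. The pixels involved lie in $[-r,r]^d$. Fix a smooth, odd, $1$-periodic function $Z$ with $Z(s)=s$ for $|s|\le\frac14$, and set $g_0(s)=sZ'(s)/a$. Integration by parts gives $\int_s^{s+1}g_0=Z(s)/a$. Therefore, for $j\in\mathbb Z$ and $|y_1|\le r$,

$$\int_j^{j+1}g_0(y_2+ay_1)\,dy_2=\frac{Z(ay_1)}a=y_1.$$

So $g_0(y_2+ay_1)$ and $y_1$ have the same readings within radius $R$.

Only the values of $g_0$ on $[-r-1,r+1]$ matter. There $|g_0'|\le C_0r^2$, with an absolute constant $C_0\ge1$. Continue $g_0$ affinely outside this interval and put $t=1/(C_0r^2)$. Lemma 2.4 applies with

$$g=tg_0,\qquad p=e_2+ae_1,\qquad q=te_1.$$

The function $\sqrt{1+x^2}$ is uniformly convex on $[-2,2]$, so $|p+q|+|p-q|-2|p|\ge c_1t^2$. Now (2.5) gives $\varepsilon\ge c_2t^2\ge cR^{-4}$. □

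## 3 Optimal Linear Schemes

For a compactly supported function $f$ and a sequence $b$ on $\Lambda$, write

$$f*b:=\sum_{n\in\Lambda}b(n)f(\cdot-n).$$

Let $\mathcal P_k$ denote the polynomials of degree at most $k$. Fix $\eta\in C_0^\infty$ with $\eta*1=1$.

**Definition 3.1** *The order of the sensor array is the supremum of the integers $k\ge1$ for which there are a compactly supported Lipschitz function $\phi$ and a field $V\in S^d$ with*

$$\phi*1=1,\qquad\nabla(\phi*p)=V*p\quad\text{for all }p\in\mathcal P_{k-1}.\tag{3.1}$$

The choice $\phi=\eta$, $V=0$ shows that the order is at least one. For a tiling, the second condition says that $\nabla(\phi*p)$ is constant on each pixel. Indeed, in that case one can take for $V$ the pixel means of $\nabla\phi$.

**Theorem 3.2 (Optimal defect)** *Let $\varepsilon_R$ be the infimum of the defects of the linear schemes of radius $R$. There are constants $c,C>0$, depending only on the array, such that the following hold for all sufficiently large $R$.*

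1. *If the order is $k<\infty$, then*
$$cR^{-2k}\le\varepsilon_R\le CR^{-2k}.$$
*The lower bound holds for every $R\ge1$.*
2. *If the order is infinite, then $\varepsilon_R\le Ce^{-cR}$.*

*The schemes that give the upper bounds satisfy $J_h(u)\le(1+CR^{-2k})J(u)$, respectively $J_h(u)\le(1+Ce^{-cR})J(u)$, for every $h>0$ and every $u\in BV(\mathbb R^d)$.*

The proof uses two lemmas. The first produces the function $\phi$ in (3.1), and the second produces schemes.

**Lemma 3.3** *Let $T$ be a linear map from $\mathcal P_k$ into the locally Lipschitz functions that commutes with translations by $\Lambda$. Then there is a compactly supported Lipschitz function $\phi$ with $\phi*p=Tp$ for all $p\in\mathcal P_k$.*

**Proof:** Choose a set $Z\subset\Lambda$ that is unisolvent for $\mathcal P_k$, with Lagrange basis $(\ell_z)_{z\in Z}$. Put $\phi=\sum_z(\eta\,T\ell_z)(\cdot+z)$. Since $\sum_zp(m+z)\ell_z=p(m+\cdot)$,

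$$(\phi*p)(y)=\sum_m\eta(y-m)\,T[p(m+\cdot)](y-m)=\sum_m\eta(y-m)\,Tp(y)=Tp(y).\qquad\square$$

**Lemma 3.4** *Let $\Phi$ be a bounded, compactly supported $d\times d$ matrix field with $\Phi*1=I$, whose rowwise divergence $V$ belongs to $S_R^d$. Then $V_x\equiv V$ defines a linear scheme of radius $R$, and*

$$L_h^*v\rightharpoonup-\nabla\cdot v\quad\text{weakly in }L^2\quad\text{for all }v\in C_0^\infty(\mathbb R^d;\mathbb R^d).\tag{3.2}$$

*Put*

$$e(\Phi):=\operatorname*{ess\,sup}_y\ \max_{|\sigma|=1}\ \sum_m\Big(|\Phi(y-m)\sigma|-\sigma\cdot\Phi(y-m)\sigma\Big).\tag{3.3}$$

*Then $J_h(u)\le(1+e(\Phi))J(u)$ for all $h>0$ and $u\in BV(\mathbb R^d)$, and the defect is at most $e(\Phi)$.*

**Proof:** For smooth $u$ and $x\in h(m+Q)$,

$$L_hu(x)=h^{-d}\int\Phi(y/h-m)\nabla u(y)\,dy.$$

Since $\int\Phi=I$, the scheme is exact on affine functions. The bound on $J_h$ follows from the triangle inequality and $\Phi*1=I$. It extends to $BV$ by mollification.

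Let $v_m$ be the mean of $v$ on $h(m+Q)$. Then $L_h^*v=-\nabla\cdot v^h$, where

$$v^h=\sum_m\Phi(\cdot/h-m)^Tv_m\to v\quad\text{uniformly}.$$

Because $V*1=0$, we also have

$$\nabla\cdot v^h(y)=h^{-1}\sum_mV(y/h-m)\cdot\big(v_m-v(y)\big).$$

For $h\le1$ these functions are uniformly bounded and supported in a fixed ball. This proves (3.2). By the dual definition of $J$, (3.2) implies $\liminf J_h(u)\ge J(u)$ for $u\in L^2$, and the bound on the defect follows. □

**Proof of Theorem 3.2:** Steps 1–3 prove the lower bound, Steps 4 and 5 the upper bound, and Step 6 treats infinite order.

*Step 1: A scheme with small defect is almost curl free.* Let $L$ have radius $R\ge1$ and defect $\varepsilon\le1$. Put

$$V=\int_QV_x\,dx\in S_R^d,\qquad G_\nu(s)=-\int_{\nu\cdot y>s}V(y)\,dy,\qquad\omega^2=(1+5\varepsilon)^2-1\le35\varepsilon.$$

Exactness on affine functions gives $\hat V(\xi)=i\xi+O(|\xi|^2)$. The function $G_\nu$ has compact support, and

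$$|G_\nu|\le f_\nu,\qquad\hat V(t\nu)=it\,\hat G_\nu(t),\qquad\int G_\nu=\nu.$$

Let $G_\nu^\perp$ be the component of $G_\nu$ orthogonal to $\nu$. By (2.3) and Minkowski's inequality,

$$1+\Big(\int|G_\nu^\perp|\Big)^2\le\Big(\int|G_\nu|\Big)^2\le1+\omega^2.$$

Write $\xi\wedge v=(\xi_av_b-\xi_bv_a)_{a<b}$ and $W(\xi)=\xi\wedge\hat V(\xi)$. It follows that

$$|W(\xi)|\le\omega|\xi|^2\qquad(\xi\in\mathbb R^d).\tag{3.4}$$

The function $W$ is the Fourier transform of a distribution supported in $\{|y|\le C_0R\}$, where $C_0$ depends only on the sensors. Let $\vartheta\in C_0^\infty$ equal one near $\{|y|\le C_0\}$. Then $W$ equals its ordinary convolution with $(2\pi)^{-d}R^d\hat\vartheta(R\,\cdot)$. Differentiating this identity and using (3.4) gives

$$|\partial^\gamma W(\xi)|\le C_\gamma\,\omega R^{|\gamma|}\big(|\xi|+R^{-1}\big)^2.\tag{3.5}$$

Next let $\kappa\in\Lambda^*\setminus\{0\}$ and $\nu=\kappa/|\kappa|$. Then $\nu\cdot\Lambda=\tau\mathbb Z$ with $|\kappa|\tau\in2\pi\mathbb Z$. By (2.4), the $\tau$-periodic function $\tau\sum_jG_\nu(s+j\tau)$ has modulus at most $1+5\varepsilon$. Its mean is $\nu$, and $\hat G_\nu(|\kappa|)$ is another of its Fourier coefficients. Bessel's inequality gives

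$$|\hat V(\kappa)|\le\omega|\kappa|.\tag{3.6}$$

*Step 2: Passage to exact equations.* Suppose that the order is $k<\infty$ and that the lower bound fails. Then there is a sequence of schemes with $\omega R^k\to0$. Consider the following equations for a field $V\in S^d$:

$$\begin{aligned}&\nabla\hat V(0)=iI,\qquad\hat V(\kappa)=0\quad(\kappa\in\Lambda^*),\\&\partial^\gamma W(\kappa)=0\quad(\kappa\in\Lambda^*,\ |\gamma|\le k),\qquad\partial^\gamma W(0)=0\quad(|\gamma|=k+1).\end{aligned}\tag{3.7}$$

By (3.5) and (3.6), the residual of each equation tends to zero along the sequence.

Each equation involves only derivatives of $\hat V$ of order at most $k$ at a point of $\Lambda^*$. For the last group this is because the factor $\xi$ in $W$ vanishes at the origin. Write $\hat V=\sum_ja_j\hat\psi_j$, where the $a_j$ are vector-valued, $\Lambda^*$-periodic trigonometric polynomials. The equations then depend only on the derivatives of the $a_j$ at $0$ up to order $k$. As the real coefficients of the $a_j$ vary, these data range over a fixed finite-dimensional real vector space.

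If a family of real affine functions on a finite-dimensional space has no common zero, some finite linear combination of them is identically one. This is impossible when each of them tends to zero along the same sequence. Hence some $V\in S^d$ satisfies (3.7) exactly.

*Step 3: The order is then at least $k+1$.* For $\kappa\ne0$ define $g_\kappa(\xi)=\xi\cdot\hat V(\xi)/(i|\xi|^2)$ near $\kappa$. The $b$-th component of $\hat V-i\xi g_\kappa$ is

$$|\xi|^{-2}\sum_a\xi_a\big(\xi_a\hat V_b-\xi_b\hat V_a\big).$$

So (3.7) gives

$$\hat V(\xi)=i\xi\,g_\kappa(\xi)+O(|\xi-\kappa|^{k+1}),\tag{3.8}$$

and $g_\kappa(\kappa)=0$.

At the origin, the Taylor polynomial $P$ of $\hat V$ of degree $k$ satisfies $\xi\wedge P=0$. Since $d\ge2$, this implies $P=i\xi g_0$ for a polynomial $g_0$, and $g_0(0)=1$. Thus (3.8) also holds for $\kappa=0$.

For $p\in\mathcal P_k$, Poisson summation gives

$$V*p=\sum_{\kappa\in\Lambda^*}e^{i\kappa\cdot y}\,\hat V(\kappa-i\nabla)p,\tag{3.9}$$

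where a function of $\kappa-i\nabla$ acts on polynomials through its Taylor series at $\kappa$. Define

$$Tp=\operatorname{Re}\sum_{\kappa\in\Lambda^*}e^{i\kappa\cdot y}\,g_\kappa(\kappa-i\nabla)p.$$

The Taylor coefficients involved are bounded uniformly in $\kappa$, so the series converges in distributions. By (3.8) and (3.9), $\nabla Tp=V*p$. In particular, $Tp$ is locally Lipschitz.

Moreover, $T1=1$ and $T$ commutes with lattice translations. Lemma 3.3 now gives (3.1) with $k+1$ in place of $k$. This contradiction proves the lower bound.

*Step 4: A matrix partition of unity.* Let $\phi$ and $V$ satisfy (3.1), and put $E=V-\nabla\phi$. Choose a finite set $Z\subset\Lambda$ with $\operatorname{supp}E\subset Q+Z$. Let $b_1,\dots,b_l$ be a basis of the sequences supported in $Z$ that annihilate $\mathcal P_{k-1}$.

For almost every $y\in Q$, each component of $n\mapsto E(y+n)$ is such a sequence. Therefore

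$$E=\sum_jE_j*b_j,$$

with bounded fields $E_j$ that vanish outside $Q$.

The field $E_j-\psi_1\int E_j$ has integral zero. Integrating in one variable at a time, we can write it as the rowwise divergence of a bounded, compactly supported matrix field $K_j$. Set

$$K=\sum_jK_j*b_j,\qquad\Phi=\phi I+K.$$

Each $b_j$ has sum zero, so $\Phi*1=I$. Also

$$\operatorname{div}\Phi=V-\sum_j(\psi_1*b_j)\int E_j$$

belongs to $S_{R_0}^d$ for some fixed $R_0$.

*Step 5: Averaging.* Let $r=R-R_0$ be large, and put

$$\rho(x)=A_r\big(1-|x|^2/r^2\big)_+^{2k},$$

where $A_r\asymp r^{-d}$ is chosen so that $\sum_n\rho(n)=1$. Lemma 3.4 applies to $\Phi*\rho$ with radius $R$. We estimate the terms of (3.3).

Let $t=r-|x|$, and let $t_0$ be a large constant. If $t\ge t_0$, then $\rho(x)\asymp r^{-d}(t/r)^{2k}$. On a ball of fixed radius about $x$ we also have $|\nabla^j\rho|\le C\rho(x)t^{-j}$ for $j\le k$. Since $\phi*1=1$ and the $b_j$ annihilate $\mathcal P_{k-1}$, Taylor's formula gives

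$$a:=(\phi*\rho)(x)\ge\tfrac12\rho(x),\qquad|(K*\rho)(x)|\le C\rho(x)t^{-k}.$$

For a unit vector $\sigma$ and $v=(K*\rho)(x)\sigma$, it follows that

$$|a\sigma+v|-\sigma\cdot(a\sigma+v)\le\frac{|v|^2}{2a}\le C\rho(x)t^{-2k}\le Cr^{-d-2k}.$$

If $t<t_0$, then $|(\Phi*\rho)(x)|\le Cr^{-d-2k}$ directly. The sum in (3.3) has $O(r^d)$ nonzero terms. Hence $e(\Phi*\rho)\le CR^{-2k}$.

*Step 6: Infinite order.* We first find a compactly supported Lipschitz function $\phi_0$ with

$$\nabla\phi_0\in S^d,\qquad\phi_0*1=1.\tag{3.10}$$

Let $\mathcal A$ be the convolution ring of finitely supported sequences on $\Lambda$. It is a Laurent polynomial ring, hence Noetherian. Let $\mathfrak m$ be the ideal of sequences with sum zero. Then $\mathfrak m^k$ consists of the sequences that annihilate $\mathcal P_{k-1}$.

For $V\in S^d$ define

$$(\Gamma V)(n)=\eta\,(\operatorname{curl}V)(\cdot+n).$$

Only finitely many translated sensors meet $\operatorname{supp}\eta$, so these distributions lie in one finite-dimensional space $Y$. Thus $\Gamma$ is an $\mathcal A$-linear map from $S^d$ into the finitely generated module $X=\mathcal A\otimes Y$. Its kernel consists of the curl-free fields. The Artin–Rees lemma [2, Corollary 10.10] gives a $k\ge2$ such that

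$$\Gamma(S^d)\cap\mathfrak m^kX\subset\mathfrak m^2\,\Gamma(S^d).$$

Take $\phi$ and $V$ satisfying (3.1) for this $k$. Since $\operatorname{curl}(V*p)=0$ for $p\in\mathcal P_{k-1}$, we have $\Gamma V\in\mathfrak m^kX$. Therefore $V=V_0+V_1$, with $\operatorname{curl}V_0=0$ and $V_1\in\mathfrak m^2S^d$. As $d\ge2$, we can write $V_0=\nabla\phi_0$ with $\phi_0$ compactly supported.

For affine $p$ we have $V_1*p=0$, so $(\phi_0-\phi)*p$ is constant. Taking a lattice difference gives $(\phi_0-\phi)*1=0$. This proves (3.10).

Now let $\rho(n)$ be proportional to $e^{-\lambda|n|}$ for $|n|\le r$ and zero otherwise, with sum one. Suppose $\operatorname{supp}\phi_0\subset\{|y|\le C_0\}$. For small fixed $\lambda>0$,

$$\sum_n\phi_0(x-n)e^{-\lambda|n|}=e^{-\lambda|x|}\big(1+O(\lambda)\big)>0.$$

Thus $\phi_0*\rho>0$ for $|x|\le r-C_0$, and $|\phi_0*\rho|\le Ce^{-\lambda r}$ elsewhere. Hence $e((\phi_0*\rho)I)\le Cr^de^{-\lambda r}$. Lemma 3.4, with $r=R-O(1)$, completes the proof. □

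The arrays on which (1.2) can hold without error are characterized as follows.

**Theorem 3.5 (Exact schemes)** *A linear scheme with defect zero exists if and only if there is a compactly supported Lipschitz function $\phi$ such that*

$$\nabla\phi\in S^d,\qquad\phi*1=1,\qquad\int_H\phi\,d\mathcal H^{d-1}\ge0\ \text{ for every affine hyperplane }H.$$

*In that case $V_x\equiv\nabla\phi$ is such a scheme.*

**Proof:** Suppose that the defect is zero, and use the notation of Step 1. By (3.4), $V=\nabla\phi$ with $\phi$ compactly supported. Exactness on affine functions gives $\int\phi=1$, and (3.6) then gives $\phi*1=1$. Moreover,

$$G_\nu(s)=\nu\int_{\nu\cdot y=s}\phi,\qquad\int|G_\nu|\le1=\int\phi.$$

So the hyperplane integrals, which are continuous in $s$, are nonnegative.

Conversely, Lemma 3.4 with $\Phi=\phi I$ gives $\liminf J_h(u)\ge J(u)$. With $\phi_m=\phi(\cdot/h-m)$ we have

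$$J_h(u)=\sum_m\Big|\int\phi_m\,dDu\Big|\le CJ(u).$$

By the coarea formula [1, Theorem 3.40] and Fatou's lemma, it suffices to prove $J_h(\chi_E)\to J(\chi_E)$ for sets $E$ of finite perimeter. Put $\mu=|D\chi_E|$. Since $\sum_m\phi_m=1$,

$$J_h(\chi_E)-J(\chi_E)=\sum_me_m,\qquad e_m=\Big|\int\phi_m\,dD\chi_E\Big|-\int\phi_m\,d\mu.$$

By De Giorgi's theorem [9, Theorem 15.5], at $\mu$-almost every $x$ the blow-ups of $D\chi_E$ and $\mu$ converge weakly to $\nu\,\mathcal H^{d-1}|_{\nu^\perp}$ and $\mathcal H^{d-1}|_{\nu^\perp}$, for a unit vector $\nu=\nu(x)$.

Let $\operatorname{supp}\phi\subset B(0,a)$ and $B_m=B(hm,ha)$. The translates of $\phi$ by vectors of length at most $a$ form a compact family of test functions, and all have nonnegative hyperplane integrals. Hence, at such points $x$,

$$\max_{m:\,x\in B_m}|e_m|=o(h^{d-1})=o\big(\mu(B(x,h))\big).$$

Fix a sequence $h\to0$. By Egorov's theorem the last estimate is uniform on a set $A$ whose complement has arbitrarily small $\mu$-measure. If $B_m$ meets $A$, then $|e_m|\le o(1)\,\mu(B(hm,h(a+1)))$. Otherwise $|e_m|\le C\mu(B_m\setminus A)$. These balls have bounded overlap, so

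$$\limsup\sum_m|e_m|\le C\mu(\mathbb R^d\setminus A),$$

and the assertion follows. □

## 4 Convergence of the Denoising Method

Let $\Omega$ be a bounded open set containing the origin, and extend functions on $\Omega$ by zero. Let $u_*\in BV\cap L^2$ have compact support in $\Omega$, and let $\|z_\delta-u_*\|_{L^2(\Omega)}\le\delta$. Denote by $u_\delta$ the minimizer of (1.1) with data $z_\delta$, which exists and is unique by [7, Theorem 2.1].

As in [7], a parameter choice is *admissible* if $\alpha$, $\beta$, $h$ and $\delta^2/\alpha$ tend to zero with $\delta$. The next theorem shows that the defect also governs the conclusion $J_{\beta h}(u_\delta)\to J(u_*)$ of [7, Theorem 2.3].

**Theorem 4.1 (Convergence)**

1. *Let $L$ be a scheme of the form in Lemma 3.4, with defect $\varepsilon$. For every admissible choice, $u_\delta\to u_*$ in $L^2(\Omega)$ and*
$$J(u_*)\le\liminf_{\delta\to0}J_{\beta h}(u_\delta)\le\limsup_{\delta\to0}J_{\beta h}(u_\delta)\le(1+\varepsilon)J(u_*).$$
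2. *Suppose that the order is $k<\infty$. For every linear scheme of radius $R\ge1$ there is an image $u_*\ne0$ such that the admissible choice $\alpha=\beta=\delta$, $h=\delta^{1/3}$ gives*
$$\limsup_{\delta\to0}|J_{\beta h}(u_\delta)-J(u_*)|\ge cR^{-2k}J(u_*),$$
*where $c>0$ depends only on the array.*

**Proof:** Part 1 follows the argument of [7]. By minimality,

$$\tfrac12\|u_\delta-z_\delta\|_{L^2(\Omega)}^2+\alpha J_{\beta h}(u_\delta)\le\tfrac12\delta^2+\alpha\big(J_h(u_*)+\beta|\Omega|\big).$$

This gives convergence in $L^2$ and the upper bound. For $v\in C_0^\infty(\Omega;\mathbb R^d)$ with $|v|\le1$, (3.2) gives

$$J_{\beta h}(u_\delta)\ge\int u_\delta\,L_h^*v\to-\int u_*\,\nabla\cdot v.$$

Taking the supremum over $v$ gives the lower bound.

For part 2, note that $J_{\beta h}$ is Lipschitz on $L^2(\Omega)$ with constant $C/h$, where $C$ depends on $L$ and $\Omega$. Comparing $u_\delta$ with $z_\delta$ in (1.1) gives $\|u_\delta-z_\delta\|_{L^2(\Omega)}\le2C\alpha/h$. For small $h$, the function $L_hu_*$ is supported in $\Omega$, and so

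$$|J_{\beta h}(u_\delta)-J_h(u_*)|\le\frac Ch\Big(\delta+\frac{2C\alpha}h\Big)+\beta|\Omega|\to0.$$

Choose $u_*$ by Theorem 3.2. The upper limit in Definition 2.1 is invariant under dilations of $u$, so we may take $u_*$ supported in $\Omega$. □

The defect measures only the error made on the true image. A wide stencil responds weakly to fine oscillations, so a small defect does not by itself imply good noise removal.

## 5 Some Pixel Geometries

It remains to compute the order. For a single sensor $\psi$, its *Strang–Fix order* is the largest integer $s\ge0$ such that $\hat\psi(\xi)=O(|\xi-\kappa|^s)$ at every $\kappa\in\Lambda^*\setminus\{0\}$. It is finite, because $\hat\psi$ is entire and $\hat\psi(0)=1$.

**Theorem 5.1 (Identical sensors)** *If $M=1$ and the sensor has Strang–Fix order $s$, then the array has order $s+1$. Hence $\varepsilon_R\asymp R^{-2s-2}$ for large $R$.*

**Proof:** Write $\hat V=a\hat\psi$. By Poisson summation, (3.1) is equivalent to $\hat\phi(0)=1$, $\hat\phi=0$ on $\Lambda^*\setminus\{0\}$, and

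$$a(\xi)\hat\psi(\xi)-i\xi\hat\phi(\xi)=O(|\xi-\kappa|^k)\quad\text{at every }\kappa\in\Lambda^*.\tag{5.1}$$

Suppose that this holds with $k\ge2$. At the origin it gives $a(\zeta)=i\zeta+O(|\zeta|^2)$. At $\kappa\ne0$, take the wedge product with $\xi=\kappa+\zeta$ and use the periodicity of $a$:

$$\big(i\kappa\wedge\zeta+O(|\zeta|^2)\big)\,\hat\psi(\kappa+\zeta)=O(|\zeta|^k).$$

Some component of the first factor vanishes to order exactly one. Hence $k\le s+1$.

Conversely, put $\hat\phi=\hat\psi\hat\eta$. Choose a finitely supported $\mathbb R^d$-valued sequence with the same moments as $\nabla\eta$ up to degree $s$. Its symbol satisfies $a(\xi)=i\xi\hat\eta(\xi)+O(|\xi|^{s+1})$, so (5.1) holds at the origin with $k=s+1$. At $\kappa\ne0$, both $a$ and $\hat\eta$ vanish, so both terms in (5.1) are $O(|\xi-\kappa|^{s+1})$. □

**Example 5.2 (One tile, and B-splines)** Let $\psi$ be the indicator function of a bounded set whose lattice translates tile $\mathbb R^d$. Then $\psi*1=1$, so $s\ge1$. If $s\ge2$, formula (3.9) would make $\psi*p$ a polynomial for linear $p$. For $p\ne0$, however, $\psi*p$ is nonconstant and takes only countably many values. Thus $s=1$ and $\varepsilon_R\asymp R^{-4}$, whatever the shape of the tile.

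For cubic pixels, Theorem 2.5 now shows that linear schemes are optimal among all local penalties, up to a constant factor.

The $s$-fold convolution of $\chi_{[0,1)^d}$ has Strang–Fix order $s$ on $\mathbb Z^d$, and the normalized indicator of $[0,\frac12)^d$ has Strang–Fix order zero. So every exponent $2,4,6,\dots$ occurs in Theorem 3.2.

**Example 5.3 (Triangles and simplices)** On a periodic face-to-face triangulation, let $\phi$ be the sum of the nodal hat functions of one vertex from each lattice class. Then $\phi\ge0$, $\phi*1=1$ and $\nabla\phi\in S^d$. The resulting scheme is the standard device of testing $Du$ against continuous piecewise linear functions. By Lemma 3.4 it has defect zero, and $J_h(u)\le J(u)$ for every $h$.

The last two examples use the following observation. If $\phi*1=1$, then $p\mapsto\phi*p$ is injective on polynomials, because repeated lattice differences reduce any nonzero polynomial to a nonzero constant. They also use the classical relation among the gradient jumps of a piecewise affine function at a vertex, which underlies Maxwell's correspondence between polyhedral surfaces and stressed frameworks.

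**Example 5.4 (Three pixels at each vertex)** Consider a periodic edge-to-edge tiling of the plane by convex polygons in which exactly three edges, no two collinear, meet at each vertex. Generic periodic Voronoi tilings are of this kind. Lemma 3.3, applied to the identity on $\mathcal P_1$, shows that the order is at least two.

The gradient of a continuous pixelwise affine function jumps in the normal direction across each edge, and the three jumps around a vertex add up to zero. One of these jumps therefore determines the other two. By connectedness it determines all jumps, so these functions form a space of dimension at most four. Since $\dim\mathcal P_2=6$, the order is exactly two, and $\varepsilon_R\asymp R^{-4}$.

**Example 5.5 (The trihexagonal tiling)** This tiling is cut out by three families of parallel lines $\{\ell_j\in\mathbb Z\}$, no three lines meeting in a point. Here the $\ell_j$ are affine, and their linear parts are integer-valued on $\Lambda$.

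For $p\in\mathcal P_2$ there are unique numbers $a_j(p)$ with

$$\nabla^2p=\sum_{j=1}^3a_j(p)\,\nabla\ell_j\otimes\nabla\ell_j.$$

Let $b$ be $1$-periodic with $b(t)=\frac12t(1-t)$ on $[0,1]$, and put

$$Tp=p+\sum_{j=1}^3a_j(p)\,b(\ell_j).$$

The Hessian of $Tp$ vanishes inside each pixel. Also $T1=1$, and $T$ commutes with lattice translations. By Lemma 3.3 the order is at least three.

Suppose that (3.1) held for all cubic polynomials. At a crossing of two lines, the vertex relation forces the gradient jump across each line to be the same on both sides of the crossing. The jump of a continuous pixelwise affine function is therefore constant along each line.

Choose $n_j\in\Lambda\setminus\{0\}$ parallel to the $j$-th family. Every $q\in\mathcal P_2$ equals $p(\cdot+n_j)-p$ for some $p\in\mathcal P_3$. Hence

$$\phi*q=(\phi*p)(\cdot+n_j)-\phi*p$$

has no gradient jump across that family. This holds for $j=1,2,3$, so $\phi*q$ is affine for every $q\in\mathcal P_2$, contradicting injectivity. The order is exactly three, and $\varepsilon_R\asymp R^{-6}$.

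We have not determined which finite orders above three occur for polygonal pixels, or whether every polygonal tiling of infinite order admits an exact scheme.
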